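# Quantized Subgradient Algorithms in Every Norm: $d/\varepsilon^2$ Bits, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The norm in which a learning problem is posed determines how many iterations it needs and how well its gradients can be quantized. We show that the total number of bits hardly depends on it. Let the model domain be any convex body in $\mathbb R^d$, let the stochastic subgradients be bounded in the dual norm of that body, and let each be seen by a different worker. To reach a small expected error $\varepsilon$, $\Omega(d/\varepsilon^2)$ bits are necessary and $O(d\varepsilon^{-2}\log^{11}(d/\varepsilon))$ bits are sufficient. The same law holds for online optimization against an adaptive adversary and a fixed comparator, even if workers have unlimited memory. There, the optimal regret with $B\ge d$ expected bits is the full-precision regret plus $T\sqrt{d/B}$, up to logarithmic factors. The upper bounds are attained by dual averaging with a multilevel quantizer adapted to the proximal function, without error feedback. The method uses shared randomness and messages of unequal length, and it is not computationally efficient in general.

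## 1 Introduction

In data-parallel training, workers exchange gradients through a parameter server, and this exchange often dominates the running time. Xu, Wangni, Zhang, Ye, Wu and Zhao [1] combine two remedies. They quantize gradients in both directions, and they use mirror descent and dual averaging to keep the model sparse. With $k$ active coordinates, their messages take $32+d+2k$ bits. Their analysis gives an $O(1/\sqrt T)$ rate and measures the quantization error in the local norm of the proximal function.

Their work suggests that the model geometry, the proximal function and the quantizer should be designed together. It leaves open how much can be gained: *given the geometry of the model, what is the least number of bits with which it can be trained?*

Nearly tight answers are known for $\ell_p$ norms [2, 3], through constructions that rely on coordinates. For a general norm, one can round each gradient at random to a net, using $O(d)$ bits, and run $O(d/\varepsilon^2)$ iterations. This costs $O(d^2/\varepsilon^2)$ bits. Neither factor can be improved separately. The cube needs that many iterations, and the Euclidean ball needs that many bits per iteration to keep its rate. We prove that these two difficulties never occur together.

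Our contributions are the following.

- **Stochastic optimization.** On every convex body, with gradients bounded in its dual norm and one sample per worker, the bit complexity is $d/\varepsilon^2$ up to logarithmic factors (Theorem 1). The lower bound loses no logarithm.
- **Online optimization.** In the same geometries, a budget of $B\ge d$ bits adds $T\sqrt{d/B}$ to the regret against an adaptive adversary, up to logarithmic factors (Theorem 2). The lower bound covers every protocol, including error feedback.
- **One algorithm.** Both upper bounds are attained by quantized dual averaging with memoryless workers. With a suitable proximal function, it is within logarithmic factors of the best online protocol for any symmetric convex gradient set (Theorem 3).

## 2 Related Work

We discuss three lines of work.

**Gradient quantization.** QSGD [4] trades bits for variance in Euclidean space. Mayekar and Tyagi [2] determine, up to logarithms, the precision that preserves the full-precision rate in $\ell_p$. Acharya, Canonne, Mayekar and Tyagi [3] extend the lower bounds to adaptively chosen quantizers. These are the closest earlier results. They treat fixed-length messages and the worst domain of a given $\ell_p$ diameter, whereas we count total bits and treat each body individually. Acharya, De Sa, Foster and Sridharan [5] obtain communication sublinear in $d$ when the gradient set is smaller than the dual ball. Our quantizer uses the randomized telescoping sum of Rhee and Glynn [6], which was applied to gradient compression in [7].

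**Online optimization.** Yang, Li and Zhang [8] obtain optimal Euclidean regret for contractive compressors by using error feedback. Their lower bound is proved for a compressor that drops messages, so it does not constrain arbitrary encodings. At full precision, Srebro, Sridharan and Tewari [9] show that mirror descent is nearly optimal in general geometries. Constructing convex functions from martingales, as we do in Lemma 2 and Proposition 4, follows them and Pisier [10]. Martingale adversaries for convex games appear in [11].

**Convex geometry and information.** Our proximal function is a rescaled entropic barrier [12]. Its analysis rests on the comparison of log-concave and Gaussian vectors by Bizeul and Klartag [13] and Eldan and Lehec [14]. The codebooks come from E. Milman's duality theorem [15]. The stochastic lower bound combines the Fisher information method of [16], its logarithmic Sobolev form [17], and a volume argument of Klartag and E. Milman [18].

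## 3 Problem Definition and Our Approach

**Notations.** We write $A^\circ$ for the polar of $A$, and $\mathcal N(A,A')$ for the least number of translates of $A'$ that cover $A$. The Euclidean norm is $|\cdot|_2$, and $U^*$ is the convex conjugate of $U$. Functions on a convex body are extended by $+\infty$. Information is measured in nats. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\ell=\ln(3d)$.

### 3.1 Problem Definition

The model domain is a convex body $X\subset\mathbb R^d$, translated to have barycenter $0$. Gradients lie in an origin-symmetric convex body $G$. Put
$$\|x\|=\max_{g\in G}\langle g,x\rangle,\qquad h(z)=\max_{x\in X}\langle z,x\rangle .$$
The pair $(X,G)$ is **matched** if $G=(X-X)^\circ$. Then $\|\cdot\|$ has unit ball $X-X$. If $X$ is the unit ball of a norm, this is the usual Lipschitz setting, with $G$ equal to half the dual ball.

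Protocols may use public and private coins. Each message comes from a prefix-free code known to its receiver. The code may consist of the empty word alone, so a round can be skipped by agreement, but silence carries no information. A protocol has **budget $B>0$** if its expected total message length is at most $B$ on every input.

**Stochastic optimization.** An oracle for a convex $f:X\to\mathbb R$ answers a query $x$ with a fresh random $g\in G$ such that $\mathbb Eg\in\partial f(x)$. In each of finitely many rounds, the server chooses a query and a new worker receives the answer. This worker posts one message, based on its answer, the earlier messages and the coins. The server finally outputs $\hat x\in X$, and the error is $\mathbb Ef(\hat x)-\min f$.

**Online optimization.** There are $M\ge1$ workers with unlimited memory. In round $t$ they hold a model $x_t\in X$ determined by the earlier broadcasts and public coins. An adversary who knows the past and $x_t$ gives worker $m$ a gradient $g_t^{(m)}\in G$. Fresh coins are drawn, the workers send messages to the server, and the server broadcasts a message, which is counted once. With $\bar g_t=\frac1M\sum_m g_t^{(m)}$, the regret is
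$$\sup_{u\in X}\ \mathbb E\sum_{t=1}^T\langle\bar g_t,x_t-u\rangle .$$
As in [1], the comparator is fixed outside the expectation. By linearization, this also bounds the regret for convex losses. Let $\mathrm{Reg}(T,B)$ be the minimax regret with budget $B$ in each direction.

Our benchmark is the sequential Rademacher complexity
$$R_T=\sup\ \mathbb E\,h\Big(\sum_{t=1}^T\sigma_tg_t\Big),$$
where the $\sigma_t$ are independent uniform signs and $g_t\in G$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. The adversary who plays $-\sigma_tg_t$ shows that $\mathrm{Reg}(T,B)\ge R_T>0$ for every $B$. The full-precision minimax regret is at most $2R_T$ [19].

### 3.2 Quantized Dual Averaging

**General framework.** We run regularized dual averaging [20] on quantized gradients, as QRDA adagrad [1] does. The proximal function has two parts. One handles a coarse copy of the gradient, and the other absorbs occasional large corrections. For the second part, strong convexity is replaced by a counting property.

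**Definition 1.** A closed convex function $\psi:X\to\mathbb R$ is **$(\delta,H)$-proximal** if $\sup\psi-\inf\psi\le H$ and
$$\frac1N\sum_{i=1}^N\psi(x_i)-\psi\Big(\frac1N\sum_{i=1}^Nx_i\Big)\ \ge\ \ln N\tag{1}$$
for all $x_1,\dots,x_N\in X$ that are *$\delta$-separated*, meaning $\|x_i-x_k\|>\delta$ for $i\ne k$.

For such a function and $\theta\in\mathbb R^d$, set
$$D_\theta(y)=\psi(y)-\langle\theta,y\rangle-\min_{x\in X}\{\psi(x)-\langle\theta,x\rangle\}.$$
If $\theta\in\partial\psi(x)$, this is the Bregman divergence of $y$ from $x$. Let $r_j=2^{j-1}$ for $j\geq 0$, and let $J$ be the least $j\ge1$ with $r_j\ge H$.

**Gradient quantization.** Each $\theta$ determines a chain of codebooks.

**Lemma 1.** *Let $\psi$ be $(\delta,H)$-proximal. There is $\rho\in[\delta,C\ell\delta]$ with the following property. For every $\theta$ there are maps $\pi_0=0$ and $\pi_1,\dots,\pi_J:G\to G$, where $\pi_j$ takes at most $\exp(C\ell^2r_j)$ values, such that for all $g\in G$ and $x,y\in X$:*

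*(a) if $\theta\in\partial\psi(x)$ and $1\le j\le J$, then $\frac{r_j}{3\rho}\langle\pi_jg-\pi_{j-1}g,\,x-y\rangle\le D_\theta(y)+r_j$;*

*(b) $|\langle g-\pi_Jg,\,x-y\rangle|\le\rho$.*

Fix a rate $\beta>0$. Let $s$ be the smaller of $J$ and the least $j\ge0$ with $r_j\ge\beta$. A public coin selects level $j\in\{s+1,\dots,J\}$ with probability $\beta/r_j$, and otherwise selects no level. These probabilities sum to at most one. The quantized gradient is
$$Q_\theta(g)=\pi_sg+\sum_{j=s+1}^J\mathbf 1\{j\text{ is selected}\}\,\frac{r_j}{\beta}\,(\pi_jg-\pi_{j-1}g).\tag{2}$$
Its mean is $\pi_Jg$. It is described by at most three codebook indices. An index of level $j\ge1$ is written with exactly $\lceil C\ell^2r_j\rceil$ bits, and level $0$ needs none.

**Model update.** The coarse part is handled by the following function.

**Lemma 2.** *There is a closed convex $\psi_0:X\to[-R_T,0]$ such that, for all $x,y\in X$, $z\in\partial\psi_0(x)$ and $g\in G$,*
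$$\langle g,x-y\rangle\le\psi_0(y)-\psi_0(x)-\langle z,y-x\rangle+2R_T/T .$$

Both lemmas are proved in the Appendix.

Let $\phi:\mathbb R^d\to\mathbb R$ be a known convex regularizer, such as $0$ or $\lambda\|x\|_1$, and put $\eta=\beta/(3\rho)$. Given quantized gradients $q_1,\dots,q_{t-1}$, the model $x_t$ minimizes
$$F_t(x)=\sum_{\tau<t}\langle q_\tau,x\rangle+t\phi(x)+\psi_0(x)+\psi(x)/\eta\tag{3}$$
over $X$. By the subdifferential sum rule, there are $w_t\in\partial\phi(x_t)$, $z_t\in\partial\psi_0(x_t)$ and $\theta_t\in\partial\psi(x_t)$ with
$$\sum_{\tau<t}q_\tau+tw_t+z_t+\theta_t/\eta=0.\tag{4}$$
All parties break ties by the same rule.

> **Algorithm 1: Quantized dual averaging.** For $t=1,\dots,T$:
>
> 1. **Workers:** compute $x_t$ and $\theta_t$ from (3) and (4), and receive the gradients.
> 2. **Public coin:** select a uniformly random worker $m$ and, independently, the level in (2).
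> 3. **Worker $m$:** send the indices that describe $q_t=Q_{\theta_t}(g_t^{(m)})$.
> 4. **Server:** broadcast these indices.

The workers are memoryless: a message depends only on the current gradient and on public information. The algorithm is therefore valid in both models.

### 3.3 Quantization Error

**Proposition 1.** *If $\psi$ is $(\delta,H)$-proximal, then for every adversary and every $u\in X$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\big[\langle\bar g_t,x_t-u\rangle+\phi(x_t)-\phi(u)\big]\le3R_T+C\ell\delta\,(JT+H/\beta).$$
*The message lengths are independent across rounds. Each has mean at most $C\ell^2J\beta$ and never exceeds $C\ell^2(1+H)$.*

The proof is in Appendix A.3.

**Remark.** The choice $\beta=B/(C\ell^2JT)$ gives budget $B$ and regret at most
$$3R_T+C\ell^3\ln(2+H)\,(1+H/B)\,\delta T.\tag{5}$$
Thus the range of $\psi$ plays the role of a number of bits.

### 3.4 Entropic Proximal Function

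Let $\Lambda_X(\theta)=\ln\mathbb Ee^{\langle\theta,Y\rangle}$, where $Y$ is uniform on $X$.

**Proposition 2.** *For a matched pair and any $\delta>0$, a nonnegative multiple of $x\mapsto\Lambda_X^*(x/2)$ is $(\delta,\,C\ell^4d/\delta^2)$-proximal.*

The proof is in Appendix A.4.

**Remark.** The norm disappears at this step. In a general norm, averaging $n$ independent bounded vectors need not reduce the error until $n$ is of order $d$. For log-concave vectors, the error is $O(\ell^2/\sqrt n)$ in every norm. The exponential family behind $\Lambda_X^*$ consists of log-concave measures.

## 4 Convergence Analysis

Two converse statements show that little is lost in Section 3.

**Proposition 3.** *For a matched pair, every $(\delta,H)$-proximal function satisfies $H+d\ge cd/\delta^2$.*

**Proposition 4.** *Let $(X,G)$ be any pair. Suppose that an online protocol has budget $B$ in at least one direction and worst-case regret less than $\delta T/100$. Then a $(\delta,7B)$-proximal function exists.*

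The proofs are in Appendices A.5 and A.6. We now state the main results, with $\phi=0$.

**Theorem 1.** *Consider stochastic optimization on any convex body $X\subset\mathbb R^d$, with $G=(X-X)^\circ$.*

*(a) For every $T\ge1$ and $\varepsilon\in(0,1]$, there is a $T$-round protocol with error at most $\varepsilon+3R_T/T$ that never sends more than*
$$C\,\frac d{\varepsilon^2}\,\ln^{11}\frac{3d}{\varepsilon}$$
*bits in total. Moreover $R_T\le\sqrt{dT}$, so the error is at most $2\varepsilon$ when $T\ge9d/\varepsilon^2$.*

*(b) Every protocol with budget $B$, whatever its number of rounds, has error at least $c\sqrt{d/(d+B)}$ on some instance.*

**Theorem 2.** *For any convex body $X\subset\mathbb R^d$ with $G=(X-X)^\circ$, and all $M$, $T$ and $B$,*
$$c\left(R_T+T\sqrt{\frac d{d+B}}\right)\le\mathrm{Reg}(T,B)\le3R_T+C\ell^5\ln(2+B)\,T\sqrt{\frac dB}.$$
*The lower bound holds even if only one direction is limited.*

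**Theorem 3.** *For any convex body $X$, any symmetric convex body $G$, and all $M$, $T$ and $B$, there is a $\psi$ with which Algorithm 1 has budget $B$ and regret at most $C\ell^3\ln(2+B)\,\mathrm{Reg}(T,B)$.*

The proofs are in Appendices A.7 and A.8.

## 5 Applications

**Bits per round.** Consider a matched pair for which $R_T/T$ is below a small constant. By Theorem 2, the average number of bits per round needed for regret $O(R_T)$ is
$$dT/R_T^2,$$
up to logarithmic factors. A geometry that needs more iterations needs proportionally fewer bits in each.

For the $\ell_p$ ball with $p\ge2$ and $T\ge d$, we have $R_T\asymp d^{1/2-1/p}\sqrt T$. The upper estimate follows by comparison with the Euclidean norm, and the lower one by cycling through the coordinates. This gives $d^{2/p}$ bits per round, in agreement with [2].

For the Schatten-$p$ ball of $n\times n$ matrices with $p\ge2$ and $T\ge n$, the same argument with the Frobenius norm and diagonal matrices gives $R_T\asymp n^{1/2-1/p}\sqrt T$. The cost is then $n^{1+2/p}$ bits per round. In particular, about $n$ bits per round are necessary and sufficient for the spectral norm.

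**Sparse models.** For the $\ell_1$ ball and coordinatewise bounded gradients, $R_T=O(\sqrt{T\ell})$. Keeping this regret for large $T$ requires $\Omega(d/\ell)$ bits per round in each direction, even with error feedback. So in this worst case, the term $d$ in the message length of [1] cannot be reduced by more than a logarithm.

## 6 Conclusion

For gradients bounded in the dual norm of the domain, the bit complexity is $d/\varepsilon^2$ on every convex body, up to logarithmic factors. Quantized dual averaging attains it once its codebooks are fitted to the proximal function. The exact logarithmic factor remains open, as does the existence of a polynomial-time quantizer. Our upper bounds do not cover the model in which every message must have the same short length.

## References

[1] K. Xu, J. Wangni, Y. Zhang, D. Ye, J. Wu, P. Zhao. Quantized adaptive subgradient algorithms and their applications. arXiv:2208.05631.

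[2] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

[3] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.

[4] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[5] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.

[6] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[7] Z. Zukerman, B. Hamoud, K. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. arXiv:2507.05508.

[8] S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: optimal regret and applications. arXiv:2604.09276.

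[9] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[10] G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.

[11] K. Sridharan, A. Tewari. Convex games in Banach spaces. COLT, 2010.

[12] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[13] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[14] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. Geometric Aspects of Functional Analysis, 2014.

[15] E. Milman. A remark on two duality relations. arXiv:math/0603461.

[16] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[17] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. ISIT, 2019.

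[18] B. Klartag, E. Milman. Centroid bodies and the logarithmic Laplace transform: a unified approach. J. Funct. Anal., 2012.

[19] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[20] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[21] S. Artstein-Avidan, A. Giannopoulos, V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

[22] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## A Appendix

### A.1 Preliminaries

We use the following known results in $\mathbb R^d$.

**(F1)** [15, Corollary 1.2] For symmetric convex bodies $A,A'$,
$$\ln\mathcal N(A,A')\le C\ell^2\ln\mathcal N\big(A'^\circ,A^\circ/(C\ell)\big).$$

**(F2)** [13, Theorem 1.5 and Corollary 1.6] Let $Y$ be a centered random vector with a log-concave density, and let $\Gamma$ be a centered Gaussian with the same covariance. For every norm,
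$$(C\ell)^{-1}\,\mathbb E\|\Gamma\|\le\mathbb E\|Y\|\le C\ell\,\mathbb E\|\Gamma\|.$$

**(F3)** [21] A convex body $A$ satisfies $\operatorname{vol}(A-A)\le4^d\operatorname{vol}A$ (Rogers–Shephard). If its barycenter is $0$, then $\operatorname{vol}A\operatorname{vol}A^\circ\le(C/d)^d$ (Blaschke–Santaló). If it is symmetric, this product is at least $(c/d)^d$ (Bourgain–Milman).

**(F4)** [21] For every symmetric convex body $K$ there is a centered ellipsoid $E$ of the same volume with $\mathcal N(K,E)\le C^d$ and $\mathcal N(E^\circ,K^\circ)\le C^d$ (V. Milman).

**(F5)** [22] Let $\mu$ be a Gaussian with identity covariance and any mean, conditioned on a convex body. For smooth $P>0$,
$$\operatorname{Ent}_\mu(P)\le\tfrac12\int|\nabla P|_2^2/P\,d\mu.$$
Also, $\mathbb Ee^{\langle v,Y-\mathbb EY\rangle}\le e^{|v|_2^2/2}$ for $Y\sim\mu$ and all $v$.

We also need a form of Fano's inequality.

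**Lemma 3.** *Let $N\ge2$ be real. If an event $\mathcal E$ has probability at most $1/N$ under the product of the laws of $V$ and $Z$, then under their joint law*
$$\mathbb P(\mathcal E)\le\tfrac35+I(V;Z)/\ln N.$$

*Proof.* The Donsker–Varadhan inequality for the function $(\ln N)\mathbf 1_{\mathcal E}$ gives $\mathbb P(\mathcal E)\ln N\le I(V;Z)+\ln(2-1/N)$. For $N\ge2$, the last term is at most $\frac35\ln N$. ∎

For a $(\delta,H)$-proximal $\psi$ and $r>0$, define
$$\mathrm{Cap}(\theta,r)=\{y\in X:D_\theta(y)\le r\},\qquad |v|_{\theta,r}=\max_{y,y'\in\mathrm{Cap}(\theta,r)}\langle v,y-y'\rangle .$$
Each cap is a convex body, since $D_\theta$ is closed, convex and bounded on $X$, with minimum $0$.

**Lemma 4.**

*(i) $\mathrm{Cap}(\theta,r)$ is covered by at most $e^r$ balls of $\|\cdot\|$-radius $\delta$. For $r=1/2$, its diameter is at most $\delta$.*

*(ii) $|v|_{\theta,2r}\le2|v|_{\theta,r}$.*

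*(iii) If $D_\theta(x)=0$ and $|v|_{\theta,r}\le r$, then $\langle v,y-x\rangle\le D_\theta(y)+r$ for all $y\in X$.*

*Proof.* Inequality (1) also holds for $D_\theta$, which is nonnegative. So a $\delta$-separated subset of the cap has at most $e^r$ points. A maximal such subset gives the cover, and $e^{1/2}<2$ gives the diameter.

For (ii), contraction by $1/2$ towards a zero of $D_\theta$ maps $\mathrm{Cap}(\theta,2r)$ into $\mathrm{Cap}(\theta,r)$.

Claim (iii) is immediate if $D_\theta(y)\le r$. Otherwise $x+\frac r{D_\theta(y)}(y-x)$ lies in the cap, which gives $\langle v,y-x\rangle\le D_\theta(y)$. ∎

### A.2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $A=\mathrm{Cap}(\theta,r)-\mathrm{Cap}(\theta,r)$. Lemma 4(i) gives $\mathcal N(A,2\delta G^\circ)\le e^{2r}$. By (F1), $G$ is covered by $\exp(2C\ell^2r)$ translates of $2C\ell\delta A^\circ$. So $G$ has a partition into at most that many cells, each of $|\cdot|_{\theta,r}$-diameter at most $\rho:=4C\ell\delta$.

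For $j\ge1$, take the common refinement of the partitions for $(\theta,r_j)$ and $(0,r_j)$. Let $\pi_j$ map each cell to one of its points. Since $r_J\ge H$, we have $\mathrm{Cap}(0,r_J)=X$, which proves (b).

We have $|g-\pi_jg|_{\theta,r_j}\le\rho$ for $j\ge1$. This also holds for $j=0$, by the diameter bound in Lemma 4(i). Lemma 4(ii) now gives $|\pi_jg-\pi_{j-1}g|_{\theta,r_j}\le3\rho$. Lemma 4(iii) with $v=-\frac{r_j}{3\rho}(\pi_jg-\pi_{j-1}g)$ proves (a). ∎

*Proof of Lemma 2.* Put $\kappa=R_T/T$ and
$$U(z)=\sup\ \mathbb E\Big[h\Big(z+\sum_{t\le\tau}\sigma_tg_t\Big)-\kappa\tau\Big].$$
The supremum is over bounded stopping times $\tau\ge0$ and predictable $g_t\in G$. Then $U$ is convex and $U\ge h$.

Split the sum into blocks of $T$ terms, with $g_t=0$ after $\tau$. Since $h$ is subadditive,
$$\mathbb E\,h\Big(\sum_{t\le\tau}\sigma_tg_t\Big)\le R_T\sum_{k\ge0}\mathbb P(\tau>kT)\le R_T+\kappa\,\mathbb E\tau .$$
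Thus $U\le h+R_T$, so $\psi_0=U^*$ has domain $X$ and values in $[-R_T,0]$.

Prepending one step shows that $U(z+g)+U(z-g)\le2U(z)+2\kappa$ for $g\in G$. If $z\in\partial\psi_0(x)$, then $x\in\partial U(z)$, so $U(z+g)\ge U(z)+\langle g,x\rangle$. Hence
$$\langle z-g,y\rangle-\psi_0(y)\le U(z-g)\le U(z)-\langle g,x\rangle+2\kappa .$$
Substituting $U(z)=\langle z,x\rangle-\psi_0(x)$ proves the lemma. ∎

### A.3 Proof of Proposition 1

By (4) and the convexity of $\phi$, every $y\in X$ satisfies
$$F_t(y)-F_t(x_t)\ge\psi_0(y)-\psi_0(x_t)-\langle z_t,y-x_t\rangle+D_{\theta_t}(y)/\eta .$$
Apply Lemma 2 to the first term of (2), and Lemma 1(a), divided by $\eta$, to the correction. This gives
$$\langle q_t,x_t-y\rangle\le F_t(y)-F_t(x_t)+e_t,\qquad e_t=\frac{2R_T}T+\sum_j\mathbf 1\{j\text{ is selected}\}\frac{r_j}\eta .$$
Take $y=x_{t+1}$ for $t<T$ and $y=u$ for $t=T$. Since $F_{t+1}=F_t+\langle q_t,\cdot\rangle+\phi$, the sum telescopes to
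$$\sum_t\big[\langle q_t,x_t-u\rangle+\phi(x_t)-\phi(u)\big]\le\psi_0(u)-\psi_0(x_1)+\frac{\psi(u)-\psi(x_1)}\eta+\sum_te_t .$$
We have $\mathbb Ee_t\le2R_T/T+3\rho J$. So the right side has mean at most $3R_T+3\rho H/\beta+3\rho JT$.

Given the past and the gradients of round $t$, the mean of $q_t$ is $\frac1M\sum_m\pi_Jg_t^{(m)}$. By Lemma 1(b), replacing $q_t$ by $\bar g_t$ adds at most $\rho T$ in expectation. This proves the regret bound.

The length of a message depends only on the selected level. Either $s=0$ or $r_s<2\beta$, so the coarse index costs at most $C\ell^2\beta$ bits. Level $j$ costs at most $C\ell^2r_j$ bits and has probability $\beta/r_j$. Finally, $r_J\le1+2H$. ∎

### A.4 Proof of Proposition 2

The diameter of $X$ is $1$, so $\psi=0$ works for $\delta\ge1$. Let $\delta<1$.

We have $\Lambda_X^*\ge0$. For $y\in X/2$, the set $y+X/2$ lies in $X$ and has barycenter $y$. Jensen's inequality on this set gives $\Lambda_X(\theta)\ge\langle\theta,y\rangle-d\ln2$. Hence $0\le\Lambda_X^*\le d\ln2$ on $X/2$.

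Each interior point $y$ of $X$ is the mean of a unique law $\nu_y$ on $X$ with density proportional to $e^{\langle\theta(y),\cdot\rangle}$. These laws are log-concave, and
$$\mathrm{KL}(\nu_y\,\|\,\nu_{y'})=\Lambda_X^*(y)-\Lambda_X^*(y')-\langle\theta(y'),y-y'\rangle.\tag{6}$$

Let $Y_1,\dots,Y_n$ be independent samples from $\nu_y$, with average $\bar Y$. The vector $\sqrt n(\bar Y-y)$ is centered and log-concave, and has the covariance of $Y_1$. Two applications of (F2) give
$$\mathbb E\|\bar Y-y\|\le\frac{W}{\sqrt n}\,\mathbb E\|Y_1-y\|\le\frac W{\sqrt n},\qquad W=C\ell^2.\tag{7}$$
Put $n=\lceil400W^2/\delta^2\rceil$.

Let $x_1,\dots,x_N$ be $\delta$-separated, with $N\ge2$. Put $y_i=x_i/2$, and let $\bar y$ be their average. Draw $i$ uniformly, and then draw $n$ samples from $\nu_{y_i}$. By (7) and Markov's inequality, $\|\bar Y-y_i\|\le\delta/4$ with probability at least $4/5$. In that case $y_i$ is the unique nearest candidate to $\bar Y$. Lemma 3 and (6) therefore give
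$$\frac{\ln N}5\le I(i;Y_1,\dots,Y_n)\le\frac nN\sum_i\mathrm{KL}(\nu_{y_i}\|\nu_{\bar y})=n\Big[\frac1N\sum_i\Lambda_X^*(y_i)-\Lambda_X^*(\bar y)\Big].$$
So $\psi(x)=5n\Lambda_X^*(x/2)$ satisfies (1). It is continuous on $X$, and its range is at most $5nd\ln2\le C\ell^4d/\delta^2$. ∎

### A.5 Proof of Proposition 3

Let $K=X-X$. We estimate in two ways the volume of the closed set
$$\Omega=\{(x,\theta):x\in X/2,\ D_\theta(x)\le d\}\subset\mathbb R^{2d}.$$

If $(x,\theta)\in\Omega$, then $\langle\theta,y-x\rangle\le H+d$ for all $y\in X$. Since $x+X/2\subset X$, this forces $\theta\in2(H+d)X^\circ$. For fixed $\theta$, the section has volume at most $(e\delta)^d\operatorname{vol}K$, by Lemma 4(i). Thus (F3) gives
$$\operatorname{vol}\Omega\le\big(C\delta(H+d)/d\big)^d .$$

Now fix $x\in X/2$ and choose $\theta\in\partial\psi(x)$. Put $A=\mathrm{Cap}(\theta,d)-\mathrm{Cap}(\theta,d)$. For $v\in dA^\circ$, Lemma 4(iii) says that $D_{\theta+v}(x)\le d$. So the section at $x$ contains $\theta+dA^\circ$. Lemma 4(i) gives $\operatorname{vol}A\le(2e^2\delta)^d\operatorname{vol}K$. By (F3),
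$$\operatorname{vol}\Omega\ge2^{-d}\operatorname{vol}X\cdot\frac{c^d}{(2e^2\delta)^d\operatorname{vol}K}\ge(c'/\delta)^d$$
for an absolute $c'>0$. Comparing the two estimates proves the claim. ∎

### A.6 Proof of Proposition 4

**The function.** Consider finite rooted trees whose nodes are labelled by points of $X$. Each internal node carries a distribution on its children, under which the mean label equals its own label. A node *earns* $\ln N$ if this distribution is uniform on $N\ge2$ children with $\delta$-separated labels. Other nodes earn nothing.

Let $V(x)$ be the supremum, over trees with root label $x$, of the expected total earning along a random root-to-leaf path. Put $H=\sup V$. This is finite. Indeed, $N$ is bounded by compactness, and each earning node increases the expected squared Euclidean norm of the label by at least a fixed positive amount.

Joining trees under a new root shows that $V$ is concave and that $-V$ satisfies (1). The closure of $-V$ is $\psi(x)=-\lim_{a\uparrow1}V(ax)$. It also satisfies (1), because separation is a strict inequality. So $\psi$ is $(\delta,H)$-proximal. It remains to show that $H>7B$ would force regret at least $\delta T/100$.

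**The adversary.** Take a tree with expected earning at least $3H/4$. Cut each path just after the step at which its earning reaches $4H$. This happens with probability at most $1/4$, and a removed subtree has expected earning at most $H$. One node earns at most $H$. The new total earning $S$ therefore satisfies
$$S\le5H,\qquad\mathbb ES\ge H/2.$$
Pad the tree with trivial steps so that all leaves have depth $n$.

Draw a path $v_0,\dots,v_n$, with labels $u_0,\dots,u_n$. Let $a_j$ be the earning of $v_{j-1}$. Draw $\omega$ uniformly from $[0,1)$, and put
$$\gamma=\frac T{5H},\qquad t_j=\lfloor\gamma(a_1+\dots+a_j)+\omega\rfloor,\qquad n_j=t_j-t_{j-1}.$$
Then $t_0=0$, $t_n\le T$ and $\mathbb Et_n=\gamma\,\mathbb ES\ge T/10$. Also, $n_j$ is determined by $(v_{j-1},\omega)$, and $n_j-1<\gamma a_j$.

Phase $j$ consists of the rounds $t_{j-1}<t\le t_j$. In these rounds, all workers receive a $g_t\in G$ with
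$$\langle g_t,x_t-u_j\rangle=\|x_t-u_j\|.$$
After round $t_n$ they receive $0$. The comparator is $u_n$.

Let $Z$ consist of $\omega$ and all coins of the protocol. Given $(v_j,Z)$, the rounds of phase $j$ are determined, and $u_n$ has mean $u_j$. Hence
$$\mathbb E\sum_t\langle g_t,x_t-u_n\rangle=\mathbb E\sum_j\ \sum_{t\text{ in phase }j}\|x_t-u_j\|.\tag{8}$$

**The information bound.** Let $\Pi$ be the transcript in the limited direction. All the $x_t$ are functions of $(\Pi,Z)$. Let $I_j$ be the mutual information between $v_j$ and $\Pi$ under the conditional law given the values of $(v_{j-1},Z)$. The chain rule and prefix-freeness give $\sum_j\mathbb EI_j\le B\ln2$.

Condition on $(v_{j-1},Z)$ with $n_j\ge1$. Then $a_j>0$, and $u_j$ is uniform on $e^{a_j}$ separated points. A ball of radius $\delta/2$ contains at most one of them. By Lemma 3, each round of the phase satisfies
$$\mathbb P(\|x_t-u_j\|\le\delta/2)\le3/5+I_j/a_j .$$
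In the first round of the phase, $x_t$ is already determined by the conditioning, so this probability is at most $1/2$. The phase therefore contributes at least
$$\frac\delta2\Big(\frac{2n_j}5-\frac{(n_j-1)I_j}{a_j}\Big)\ge\delta\Big(\frac{n_j}5-\frac{\gamma I_j}2\Big).$$
Summing over $j$ shows that (8) is at least
$$\delta T\Big(\frac1{50}-\frac{B\ln2}{10H}\Big)\ge\frac{\delta T}{100}.$$
Some realization of the path and of $\omega$ attains this bound. It defines a deterministic adaptive adversary and a fixed comparator, contradicting the hypothesis. ∎

### A.7 Proof of Theorem 1

**Part (a).** Put $L=\ln(3d/\varepsilon)$ and $\delta=\varepsilon/(C_0L^2)$, where $C_0$ is a large absolute constant. Take $\psi$ from Proposition 2, with $H=C\ell^4d/\delta^2$, and set $\beta=H/T$. Then $J\le C(L+\ln C_0)$.

For $C_0$ large enough, Proposition 1 with $M=1$ bounds the regret by $3R_T+\varepsilon T/2$. By convexity, the average of the $x_t$ has error at most $3R_T/T+\varepsilon/2$.

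The message lengths $b_t$ are independent and bounded by $b=C\ell^2H$, and $\sum_t\mathbb Eb_t\le CJb$. Since $e^a\le1+2a$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_tb_t/b\Big)\le e^{2CJ}.$$
So, except with probability $\varepsilon/2$, the total length is at most
$$b\,\big(2CJ+\ln(2/\varepsilon)\big)=O(L^{11}d/\varepsilon^2).$$
Abort before this length would be exceeded, and output any point of $X$. The function $f$ has a subgradient in $G$ at every point, so it varies by at most $1$ on $X$. Aborting thus adds at most $\varepsilon/2$ to the error.

Finally, by John's theorem we may assume that $X-X$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt d$. Then $h(z)\le\sqrt d\,|z|_2$, and $|g|_2\le1$ on $G$. This gives $R_T\le\sqrt{dT}$.

**Part (b).**

*The instances.* The problem is invariant under affine changes of coordinates. Apply (F4) to $K=X-X$, and choose coordinates in which $E$ is the Euclidean ball of radius $\sqrt d$. Then $dE^\circ=E$ and $\operatorname{vol}E\ge1$.

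The ball $E$ is covered by $C^d$ translates of $dG$. By the Brunn–Minkowski inequality, the centered translate has the largest intersection with $E$. Hence $\operatorname{vol}(dG\cap E)\ge c^d$. Also, $X$ is covered by $C^d$ translates of $E$, and $\operatorname{vol}X\ge4^{-d}$. After translating $X$, we have $\operatorname{vol}(X\cap E)\ge c^d$. The barycenter plays no role in this part.

Let $\nu$ and $\mu$ be the standard Gaussian conditioned on $X$ and on $dG$, respectively. By these volume bounds, both densities are at most $C^d$. Put
$$\Lambda(y)=\ln\int e^{\langle y,Y\rangle}d\mu(Y),\qquad d\mu_y=e^{\langle y,\cdot\rangle-\Lambda(y)}d\mu,\qquad\alpha=\sqrt{\frac d{d+B}}.$$
The function $\Lambda$ is even and strictly convex, with $\Lambda(0)=0$. Draw $w\sim\nu$ and let
$$f_w(x)=\frac{\Lambda(\alpha(x-w))}{\alpha d}.$$
Its minimum is $f_w(w)=0$. At $x$, the oracle draws $Y\sim\mu_{\alpha(x-w)}$ and returns $Y/d$. This answer lies in $G$ and has mean $\nabla f_w(x)$.

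*The transcript carries at most $d$ nats about $w$.* Fix all coins. Given the earlier messages, the query is fixed, and the next message reports which cell $A$ of a partition contains $Y$. For a cell of positive measure,
$$\nabla_y\ln\mu_y(A)=\mathbb E_{\mu_y}[Y\mid A]-\mathbb E_{\mu_y}Y=:v.$$
Jensen's inequality and (F5) give $e^{|v|_2^2}\le e^{|v|_2^2/2}/\mu_y(A)$. Hence $|v|_2^2\le2\ln(1/\mu_y(A))$.

Let $P_w$ be the law of the transcript $\Pi$. The score $\nabla_w\ln P_w(\Pi)$ is the sum of the vectors $-\alpha v$ over the rounds. Given $w$, these are martingale differences. Therefore
$$\mathbb E|\nabla_w\ln P_w(\Pi)|_2^2\le2\alpha^2\,\mathbb E\ln\frac1{P_w(\Pi)}.$$
Apply the first inequality of (F5), for $\nu$, to each function $w\mapsto P_w(\pi)$, and sum over the transcripts $\pi$. This bounds $I(w;\Pi)$ by half the left side. Averaging over the coins and using prefix-freeness,
$$I(w;\hat x)\le I(w;\Pi\mid\text{coins})\le\alpha^2B\ln2\le d.\tag{9}$$

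*Near-minimizers occupy little volume.* For $0<p\le d$, let $S=\{\Lambda\le p\}$, a symmetric convex body. For $y\in S/2$, convexity gives
$$\mathrm{KL}(\mu_y\|\mu)=\langle y,\nabla\Lambda(y)\rangle-\Lambda(y)\le\Lambda(2y)\le d.$$
The density of $\mu$ is at most $C^d$, so the differential entropy of $\mu_y$ is at least $-Cd$. Gaussians maximize entropy for a given covariance. Hence
$$\det\nabla^2\Lambda(y)=\det\operatorname{Cov}(\mu_y)\ge c^d .$$

For $y,y'\in S/2$, we have $\langle\nabla\Lambda(y),y'\rangle\le\Lambda(y+y')\le p$. So the injective map $\nabla\Lambda$ sends $S/2$ into $2pS^\circ$. A change of variables and (F3) give
$$(c/2)^d\operatorname{vol}S\le(2p)^d\operatorname{vol}S^\circ\le\frac{(Cp/d)^d}{\operatorname{vol}S}.$$
Thus $\operatorname{vol}S\le(C\sqrt{p/d})^d$.

Take $p=c_0\alpha^2d$, with $c_0$ a small absolute constant. For every fixed $x$,
$$\nu\{w:f_w(x)\le c_0\alpha\}=\nu(x-S/\alpha)\le(C\sqrt{c_0})^d\le e^{-4d}.$$
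By Lemma 3 and (9), $\mathbb P(f_w(\hat x)\le c_0\alpha)\le\frac35+\frac14$. The error averaged over $w$ is therefore at least $\frac3{20}c_0\alpha$, and some $w$ has error at least this large. ∎

### A.8 Proof of Theorems 2 and 3

For the upper bound in Theorem 2, take $\delta=\ell^2\sqrt{d/B}$. Proposition 2 gives a $(\delta,CB)$-proximal function, and (5) gives the bound.

For the lower bound, let a protocol have budget $B$ in one direction and worst-case regret $R$. Then $R\ge R_T>0$. Proposition 4 with $\delta=101R/T$ gives a $(\delta,7B)$-proximal function. Proposition 3 yields $7B+d\ge cd/\delta^2$, so $R\ge cT\sqrt{d/(d+B)}$.

For Theorem 3, take $\delta=101\,\mathrm{Reg}(T,B)/T$. Some protocol with budget $B$ has worst-case regret less than $\delta T/100$, so Proposition 4 again gives a $(\delta,7B)$-proximal function. The claim follows from (5) and $R_T\le\mathrm{Reg}(T,B)$. ∎
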